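# An Elementary Proof of the Generalization Error Bound for Sign-regularized Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign-regularized multi-task learning couples linear predictors by encouraging their weights to agree in sign. Its main statistical guarantee, due to Torres, Bai, Wang, Zhao, Vaca and Abad, bounds the excess risk of the empirical risk minimizer. Their proof has three technical stages: 1) bounding a uniform deviation by a Rademacher average, 2) removing the loss by contraction, and 3) estimating the remaining average over a nonconvex set. This paper gives a proof that needs none of them. We compare just two predictors, the best and the worst in expected risk. Both are fixed before the sample is drawn, so one application of Markov's inequality to the exponential of an independent sum suffices. Under the same hypotheses, we obtain the same first term and less than half the confidence term, simultaneously for all feasible weights.

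## 1 Introduction

Related prediction tasks often agree on the direction in which a feature acts, while disagreeing on its strength. Torres et al. [1] model this situation by Sign-Regularized Multi-task Learning (**SRML**), which limits the total $\ell_1$ norm of the weights and their sign disagreement between neighboring tasks. Their main theorem [1, Theorem 1] is a generalization error bound for this model, and it is our subject. Their convergence results for the optimization algorithm are separate and are not treated here.

Generalization in multi-task learning is usually analyzed through Rademacher or Gaussian averages [2]. Examples include sparse coding [3], task grouping [4], saliency regularization [5] and, recently, trace-norm classes [6]. The proof in [1], which is the only earlier proof of the SRML bound that we know, follows Maurer, Pontil and Romera-Paredes [3].

That proof tracks a predictor that depends on the sample, and it meets three difficulties. **1) Controlling all predictors at once.** It quotes a data-dependent Rademacher bound, which rests on symmetrization and McDiarmid's inequality [7]. **2) Removing the loss function.** It quotes the contraction inequality for Rademacher averages (see [3, 8]). **3) Handling the feasible set.** It maximizes a random linear form under the nonconvex sign constraint. The outcome is then combined with the optimality of the empirical minimizer and with Hoeffding's inequality [9].

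The estimate in the third stage ends by bounding $|\sum_i\sigma_{ti}x_{tij}|$ by $\sum_i|x_{tij}|$, so it uses no cancellation among the random signs $\sigma_{ti}$. The resulting quantity is large enough to bound the difference in training loss between *any* two feasible predictors. We may therefore replace the learned predictor by the worst one, which does not depend on the sample. This yields the following contributions:

- **A short, self-contained proof.** The argument consists of three inequalities about one sum of independent variables. It uses no lemma from [1] and no result on empirical processes, and its single tail estimate is proved in two lines.
- **A stronger statement.** The bound covers every feasible weight matrix and has a smaller confidence term.
- **An interpretation of the bound.** Its first term controls the whole range of the risk over the feasible set, and equals that range in a simple example.

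The tail estimate is not new. It is a special case of Maurer's inequality for sums of nonnegative variables [10], and we reproduce the standard exponential-moment argument for it. It also follows from [9]. Our contribution is the reduction to one fixed pair of predictors.

## 2 Sign-regularized Multi-task Learning (SRML)

We recall the setting of [1, Section 4.1]. There are $T$ tasks, and task $t$ has a probability distribution $\mu_t$ on $\mathbb R^d\times\mathbb R$. The sample $Z\sim\prod_{t=1}^T\mu_t^m$ consists of independent pairs $(x_{ti},y_{ti})\sim\mu_t$, for $1\le t\le T$ and $1\le i\le m$. A weight matrix $w=(w_1,\dots,w_T)\in\mathbb R^{d\times T}$ predicts $\langle w_t,x\rangle$ on task $t$.

**Definition 1 (Feasible set).** For fixed $\alpha,\beta\ge0$, let

$$
\mathcal F_{\alpha,\beta}=\Big\{w\in\mathbb R^{d\times T}:\ \sum_{t=1}^T\|w_t\|_1\le\alpha,\quad \sum_{t=1}^{T-1}\sum_{j=1}^d\max(0,-w_{tj}w_{t+1,j})\le\beta\Big\}.
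$$

Let $x_t\in\mathbb R^{m\times d}$ be the input matrix of task $t$. As in [1], $\|x_t\|_{1,\infty}$ is the largest $\ell_1$ norm of a column of $x_t$. We abbreviate

$$
M=\max_{1\le t\le T}\|x_t\|_{1,\infty}=\max_{t,j}\sum_{i=1}^m|x_{tij}|.
$$

The quantity $M$ is random. No boundedness or moment condition is imposed on the inputs.

## 3 Theoretical Analysis

This section states the hypothesis on the loss, defines the risks, and gives the bound.

### 3.1 Generalization Error Bound

**Assumption 1.** The loss $\mathcal L:\mathbb R\times\mathbb R\to[0,1]$ is measurable, and $|\mathcal L(a,y)-\mathcal L(b,y)|\le L|a-b|$ for all $a,b,y$.

This is the boundedness and Lipschitz hypothesis of [1].

**Definition 2 (Expected and empirical risk).**

$$
R(w)=\frac1T\sum_{t=1}^T\mathbb E_{(x,y)\sim\mu_t}\,\mathcal L(\langle w_t,x\rangle,y),
\qquad
\hat R(w)=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^m\mathcal L(\langle w_t,x_{ti}\rangle,y_{ti}).
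$$

**Definition 3 (Best, worst and learned weights).** Fix a minimizer $w^*$ and a maximizer $u$ of $R$ on $\mathcal F_{\alpha,\beta}$. Let $w^*_{(Z)}$ be any minimizer of $\hat R$ on $\mathcal F_{\alpha,\beta}$.

All three exist. The set $\mathcal F_{\alpha,\beta}$ is compact and contains $0$, the function $\hat R$ is continuous, and $R$ is continuous by dominated convergence.

**Theorem 1 (Generalization error bound).** *Suppose Assumption 1 holds, and let $0<\epsilon<1$. With probability at least $1-\epsilon$ over $Z$, every $w\in\mathcal F_{\alpha,\beta}$ satisfies*

$$
R(w)-R(w^*)\le\frac{2L\alpha}{mT}\max_{1\le t\le T}\|x_t\|_{1,\infty}+\sqrt{\frac{2\ln(1/\epsilon)}{mT}}. \tag{1}
$$

*In particular, on the same event,*

$$
R(w^*_{(Z)})-R(w^*)\le\frac{2L\alpha}{mT}\max_{1\le t\le T}\|x_t\|_{1,\infty}+2\sqrt{\frac{2\ln(2/\epsilon)}{mT}}. \tag{2}
$$

*Proof.* The complete argument is in Section A.1 below. ∎

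Inequality (2) is exactly [1, Theorem 1], which asserts nothing when $\epsilon\ge1$. The stronger form (1) has three consequences. 1) The nonconvex training problem need not be solved globally, since any feasible output of any algorithm obeys the bound. 2) The parameter $\beta$ is absent because the estimates use only the $\ell_1$ diameter of the feasible set. 3) The bound does not distinguish the learned weights from other feasible weights, a point we return to in Section A.2.

## 4 Conclusions

The SRML generalization bound follows from comparing the best and the worst feasible predictors. Their difference in training loss is bounded on every sample, and a scalar tail estimate transfers this bound to their difference in expected risk. This removes symmetrization, contraction and concentration of suprema from the proof, while strengthening the conclusion.

# Supplementary Materials

## A Theoretical Analysis

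### A.1 Theorem 1 Proof

*Proof.* Put $n=mT$ and $s=\sqrt{2\ln(1/\epsilon)/n}$. For the worst weights $u$ and the best weights $w^*$, define

$$
D_{ti}=\big|\mathcal L(\langle u_t,x_{ti}\rangle,y_{ti})-\mathcal L(\langle w^*_t,x_{ti}\rangle,y_{ti})\big|,
\qquad S=\sum_{t,i}D_{ti}.
$$

Neither $u$ nor $w^*$ depends on $Z$, so the $D_{ti}$ are $n$ independent variables with values in $[0,1]$.

Since $u$ maximizes $R$, every $w\in\mathcal F_{\alpha,\beta}$ satisfies

$$
R(w)-R(w^*)\le R(u)-R(w^*)\le\frac{\mathbb ES}{n}. \tag{3}
$$

On every sample, the Lipschitz condition and the triangle inequality give

$$
S\le L\sum_{t,j}|u_{tj}-w^*_{tj}|\sum_i|x_{tij}|\le 2L\alpha M. \tag{4}
$$

Finally, $e^{-a}\le1-a+a^2/2$ for $a\ge0$, so

$$
\mathbb Ee^{-sD_{ti}}\le1-s\,\mathbb ED_{ti}+s^2/2\le e^{-s\,\mathbb ED_{ti}+s^2/2}.
$$

Markov's inequality and independence then give

$$
\Pr(\mathbb ES-S\ge ns)\le e^{-ns^2}\prod_{t,i}\mathbb Ee^{s(\mathbb ED_{ti}-D_{ti})}\le e^{-ns^2/2}=\epsilon. \tag{5}
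$$

Outside this one event, (3) and (4) yield $R(w)-R(w^*)\le S/n+s\le 2L\alpha M/n+s$ for all feasible $w$. This is (1). Taking $w=w^*_{(Z)}$ and enlarging the last term gives (2). ∎

### A.2 Bound Comparison

The following remarks relate Theorem 1 to the rest of the analysis in [1]. The proof above does not depend on them.

**The uniform deviation bound.** The intermediate theorem in the supplement of [1] states that, with probability at least $1-\epsilon$, all feasible $w$ satisfy

$$
R(w)-\hat R(w)\le \frac{2L\alpha M}{n}+\sqrt{\frac{9\ln(2/\epsilon)}{2n}}.
$$

Our argument recovers this as well. Estimate (5) holds for any $n$ independent variables in $[0,1]$. Applied to the losses of $u$, it gives $R(u)\le\hat R(u)+s$ with probability at least $1-\epsilon$. Estimate (4) holds with any feasible $w$ in place of $w^*$. Hence, on that event,

$$
R(w)\le R(u)\le\hat R(u)+s\le\hat R(w)+\frac{2L\alpha M}{n}+s
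$$

for all feasible $w$, and $s\le\sqrt{9\ln(2/\epsilon)/(2n)}$.

**Sharpness of the first term in (1).** Let $d=1$, let every input equal $1$, and suppose $0<L\alpha\le1/2$. Take $\mathcal L(a,y)=\min\{1,\max\{0,\tfrac12+La\}\}$. The weights $(\alpha,0,\dots,0)$ and $(-\alpha,0,\dots,0)$ are feasible for every $\beta\ge0$. Their risks differ by $2L\alpha/T$, which equals $2L\alpha M/n$ because $M=m$. Letting $m\to\infty$ shows that the coefficient $2$ in the first term of (1) cannot be lowered.

**Large samples.** Fix $T$, the distributions, and $L\alpha>0$. By the strong law of large numbers, the first term of (1) and (2) converges almost surely, as $m\to\infty$, to

$$
\frac{2L\alpha}{T}\max_{t,j}\ \mathbb E_{(x,y)\sim\mu_t}|x_j|.
$$

This limit is positive, and possibly infinite, unless all inputs vanish almost surely. Thus the remark after Theorem 1 of [1], that the error tends to zero with the sample size, does not follow from (2) alone, however (2) is proved. For inputs with finite second moments, that conclusion can be obtained from the separate Euclidean estimate in [1, Lemma 2], which does exploit cancellation among the random signs. That estimate is not part of Theorem 1, and we do not reprove it.
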